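# How Far a Junction Graph Can Move the Bethe Free Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Aji and McEliece [1] attached a Bethe-Kikuchi free energy to every junction graph, and suggested that the freedom to choose the graph might lead to better inference algorithms. We determine how much this choice can lower the global minimum of the free energy. The answer depends on one integer $\kappa$, the largest amount by which $|E|-|V|$ can be brought below its value for the factor graph by splitting the labels of the junction graph. Our main result is that, for all kernels over an alphabet of size $q$ and labels of any size, the minimum is at least the ordinary Bethe minimum less $\kappa\ln q$. The two minima coincide once at most $\kappa$ suitably chosen kernels are removed. If the factor graph is connected and no splitting is a tree, then for all large $q$ the bound is attained, up to an additive constant independent of $q$, by nonnegative kernels for which the Bethe approximation is exact. On a random regular graph of fixed degree at least 3, with high probability every junction graph with labels of size at most $w$ has $\kappa=O(nw/\ln n)$.

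## 1. Introduction.

We have two aims in this paper. One is to find an exact description of the entropy approximation defined by a junction graph, whose study was left open in [1, Section 5]. The other is to use this description to limit what any junction graph can achieve. Our tools are the optimal partitions of a family of random variables, and the foldings and coverings of finite graphs.

The fixed points of the generalized distributive law (GDL) on a junction graph $\mathcal G$ correspond to the stationary points of a Bethe-Kikuchi (BK) free energy [1]. The minimum $F_{\mathcal G}$ of this function is an estimate of the true free energy $F$. Ordinary belief propagation is the case in which $\mathcal G$ is the factor graph $\mathcal B$. How different can $F_{\mathcal G}$ and $F_{\mathcal B}$ be? One might expect the answer to grow with the size of the labels, but what matters is a count of cycles. We shall define an integer $\kappa=\kappa(\mathcal G)\ge0$ and prove (Theorem 3, Section 5) that

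$$F_{\mathcal B}-\kappa\ln q\;\le\;F_{\mathcal G}\;\le\;F_{\mathcal B}+\kappa\Delta .$$

The left inequality holds for all kernels, and the right one when each local energy varies by at most $\Delta$.

When $\mathcal B$ is connected, the left inequality is asymptotically sharp, as $q\to\infty$, for every junction graph that cannot be split into a junction tree (Theorem 4, Section 6). A trichotomy follows: a junction graph is always exact, or always gives the Bethe value, or is wrong on some problem on which the Bethe value is right. On random regular graphs, with bounded alphabets and energies, labels of size $\Omega(\ln n)$ are needed to change the estimate by a constant per variable (Theorem 5, Section 7). All these results concern the global minimum, as in [1, eq. (5.10)]. We make no claim about which fixed point a run of the GDL will find.

Junction graphs with enlarged labels were developed in [8, 16]. Conditions for exactness and convexity appear in [10], and local operations that preserve fixed points in [15]. We know of no earlier sharp comparison of an arbitrary junction graph with the factor graph.

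The closest mathematical work is in the theory of free groups. Shomroni [11] (see also [17]) studies sums of the same form as the BK entropy, for polymatroids on Stallings graphs. He shows that for a noncyclic subgroup the sum is at most minus the rank of a single element. Our Theorem 1 is an identity for such sums. Jaikin-Zapirain [7] proved that the compressed subgroups of Dicks and Ventura [4] are $L^2$-independent. Our Lemma 3 is essentially a graph form of his theorem in characteristic 2, although our proof is different. Other borrowed ideas are credited where they occur.

The paper is arranged as follows. Section 2 defines splittings and $\kappa$, and Section 3 proves the facts we need about partitions. Section 4 expresses the BK entropy as an integral of Euler characteristics. Section 5 contains the bounds, Section 6 the matching examples, and Section 7 the application to random graphs.

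## 2. Junction Graphs and Their Splittings.

Let $A=\{0,\dots,q-1\}$ with $q\ge2$, and let $\mathcal R=(R_1,\dots,R_M)$ be a list of nonempty subsets of $[n]$. Each $R_j$ has a kernel $\alpha_j\ge0$ on $A^{R_j}$, with energy $E_j=-\ln\alpha_j$. We put

$$Z=\sum_{\boldsymbol x\in A^n}\prod_j\alpha_j(\boldsymbol x_{R_j}),\qquad F=-\ln Z .$$

A *junction graph* $\mathcal G=(V,E,L)$ is a finite graph, possibly with parallel edges, in which each *cell* $c$ (a vertex or an edge) has a nonempty label $L(c)\subseteq[n]$. The label of an edge is contained in the labels of its ends, and for each $i$ the cells whose labels contain $i$ form a nonempty tree $T_i$. We say that $\mathcal G$ *carries* $\mathcal R$ if each $j$ has been assigned a vertex $v(j)$ with $R_j\subseteq L(v(j))$. This includes the junction graphs for $\mathcal R$ of [1], and also allows larger labels and extra vertices. The *width* of $\mathcal G$ is the size of its largest label, and its *Euler characteristic* is $\chi(\mathcal G)=|V|-|E|$. A connected graph has $1-\chi$ independent cycles.

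A set of *beliefs* $b$ on $\mathcal G$ consists of a distribution $b_c$ on $A^{L(c)}$ for each cell, such that each edge belief is a marginal of the beliefs at both ends. Let $U(b)$ be the sum over $j$ of the mean of $E_j$ under $b_{v(j)}$, with $0\cdot\infty=0$. The BK entropy and the BK estimate of $F$ are

$$H_{\mathcal G}(b)=\sum_{v\in V}H(b_v)-\sum_{e\in E}H(b_e),\qquad F_{\mathcal G}=\min_b\,\bigl(U(b)-H_{\mathcal G}(b)\bigr).\tag{2.1}$$

If $\mathcal G$ is a tree, then $F_{\mathcal G}=F$ [1]. The *factor graph* $\mathcal B$ has a vertex labelled $\{i\}$ for each variable, a vertex $v(j)$ labelled $R_j$ for each kernel, and an edge labelled $\{i\}$ between them when $i\in R_j$. Thus $F_{\mathcal B}$ is the usual Bethe approximation.

Now suppose that we partition every label of $\mathcal G$ into blocks, in such a way that

(i) each block at an edge lies inside one block at each end of that edge, and

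(ii) each $R_j$ lies inside one block at $v(j)$.

The blocks are the cells of a new labelled graph $\mathcal G'$, with incidences given by (i). The subgraph containing $i$ is a copy of $T_i$, so $\mathcal G'$ is a junction graph carrying $\mathcal R$. We call it a *splitting* of $\mathcal G$, and write $\mathcal G'\preceq\mathcal G$. Beliefs $b$ on $\mathcal G$ have a *restriction* $b'$ to $\mathcal G'$, obtained by marginalizing, and $U(b')=U(b)$. We define

$$\kappa(\mathcal G)=\max_{\mathcal G'\preceq\mathcal G}\chi(\mathcal G')-\chi(\mathcal B),\tag{2.2}$$

and call a splitting that attains the maximum *optimal*.

For example, suppose the vertex labels are exactly the $R_j$, as in [1]. Then no vertex can be split, and $\kappa=\sum_e(|L(e)|-1)$. For a second example, let $\mathcal R$ be the six edges of the ring $1,2,\dots,6$. Let $\mathcal G$ be the triangle with vertex labels $\{1,2,4,5\}$, $\{2,3,5,6\}$, $\{3,4,6,1\}$, whose edges are labelled by the intersections. The ring winds twice around the triangle, so no splitting is a tree, and $\kappa=0$.

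It is convenient to *normalize* $\mathcal G$. For each $j$ we attach a new leaf to $v(j)$, label both the leaf and its edge $e_j$ by $R_j$, and move the kernel to the leaf. The two new entropies cancel, so $F_{\mathcal G}$ is unchanged.

Normalizing does not change $\kappa$ either. Every old splitting extends to a new one with the same $\chi$. Conversely, if a new splitting cuts $e_j$ into $k$ blocks, we may merge them, and merge the at most $k$ blocks that contain them at the old vertex. This does not decrease $\chi$. After doing so for all $j$ and deleting the added leaves, we have an old splitting.

A normalized graph has a finest splitting $\mathcal G_0$, in which all labels except those of the added leaves are cut into singletons. Contracting the original trees $T_i$ turns $\mathcal G_0$ into $\mathcal B$. On each such tree all the beliefs are equal, and their entropy is counted once. Hence

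$$\chi(\mathcal G_0)=\chi(\mathcal B),\qquad F_{\mathcal G_0}=F_{\mathcal B}.\tag{2.3}$$

In particular $\kappa\ge0$. If $\mathcal B$ is connected and has $g$ independent cycles, then every splitting is connected, and an optimal one has $g-\kappa$ independent cycles.

## 3. Total Correlation and Optimal Partitions.

The *total correlation* of finite random variables $W_1,\dots,W_k$ is $\sum_rH(W_r)-H(W_1,\dots,W_k)$. It is the Kullback-Leibler distance from their joint law to the product of the marginals. It therefore cannot increase when each $W_r$ is replaced by a function of $W_r$.

Let $(Y_a)_{a\in S}$ be a finite family of finite random variables, and let $h(B)$ be the joint entropy of those indexed by $B$. For $t\ge0$, define the *cost* of a partition $P$ of $S$ to be

$$\sum_{B\in P}h(B)+t\,(|S|-|P|).$$

Among the partitions of least cost, choose one with the most blocks, and call it $P_t$. These partitions make up the principal sequence of Narayanan [9], which Chan et al. [3] use for clustering. The following lemma belongs to that theory, and we include a proof.

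**Lemma 1.**

(a) *If $t\ge\max_aH(Y_a)$, all blocks of $P_t$ are singletons.*

(b) $\displaystyle\sum_{a\in S}H(Y_a)-h(S)=\int_0^\infty(|S|-|P_t|)\,dt.$

(c) *Let $(Y'_a)_{a\in S'}$ be a second family, with partitions $P'_t$. Let $\iota:S'\to S$ be a map such that each $Y'_a$ is a function of $Y_{\iota(a)}$. Then $\iota$ takes every block of $P'_t$ into a single block of $P_t$.*

Proof: Separating $a$ from a larger block $B$ changes the cost by $H(Y_a)+h(B\setminus a)-h(B)-t$, which is at most $H(Y_a)-t$. It also adds a block. This gives (a).

The least cost is a minimum of finitely many affine functions of $t$. Except at finitely many points, its slope is $|S|-|P_t|$. It equals $h(S)$ at $t=0$, by subadditivity, and $\sum_aH(Y_a)$ for large $t$, by (a). This gives (b).

For (c), suppose that the image of a block $C$ of $P'_t$ meets exactly the blocks $B_1,\dots,B_k$ of $P_t$, where $k\ge2$. Put $C_r=C\cap\iota^{-1}(B_r)$, and write $h'$ for entropy in the second family. Dividing $C$ into the $C_r$ adds blocks, so it must strictly increase the cost. Therefore

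$$(k-1)t<\sum_rh'(C_r)-h'(C)\le\sum_rh(B_r)-h(B_1\cup\dots\cup B_k),$$

where the second step is the monotonicity of total correlation. So merging $B_1,\dots,B_k$ lowers the cost of $P_t$, which is impossible. ▪

## 4. The Bethe-Kikuchi Entropy and the Euler Characteristic.

Let $\mathcal G'\preceq\mathcal G$, and let $b$ be beliefs on $\mathcal G$. For a cell $c$ of $\mathcal G$, let $S_c$ be the set of blocks into which $\mathcal G'$ divides $L(c)$. If $\boldsymbol X$ has law $b_c$, the subvectors $(\boldsymbol X_a)_{a\in S_c}$ form a family as in Section 3. Call its total correlation $D_c$, and its partitions $P^c_t$. From (2.1) and Lemma 1(b),

$$H_{\mathcal G}(b)-H_{\mathcal G'}(b')=\sum_eD_e-\sum_vD_v=\int_0^\infty\Bigl[\sum_e(|S_e|-|P^e_t|)-\sum_v(|S_v|-|P^v_t|)\Bigr]dt.\tag{4.1}$$

If $v$ is an end of $e$, inclusion of blocks defines a map $\iota:S_e\to S_v$. Since $b_e$ is a marginal of $b_v$, Lemma 1(c) applies to this map. So if at every cell we unite the members of $S_c$ that $P^c_t$ groups together, condition (i) of Section 2 continues to hold. Condition (ii) is inherited from $\mathcal G'$. We obtain a splitting $\mathcal G_t$, and the integrand in (4.1) is $\chi(\mathcal G_t)-\chi(\mathcal G')$. Finally, if $t$ is at least the entropy of every edge belief of $b'$, then by Lemma 1(a) no edge blocks are united. This establishes

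**Theorem 1.** *Let $\mathcal G'\preceq\mathcal G$, and let $b$ be beliefs on $\mathcal G$ with restriction $b'$. There are splittings $\mathcal G_t$, with $\mathcal G'\preceq\mathcal G_t\preceq\mathcal G$, such that*

$$H_{\mathcal G}(b)-H_{\mathcal G'}(b')=\int_0^\infty\bigl(\chi(\mathcal G_t)-\chi(\mathcal G')\bigr)\,dt.\tag{4.2}$$

*The integrand is nonpositive whenever $t\ge H(b'_e)$ for all edges $e$ of $\mathcal G'$.*

As a special case, ignore the kernels, let $\mathcal G'$ be the disjoint union of the $T_i$, and let $b$ consist of the marginals of a distribution $p$ on $A^n$. Let $P_t$ be the partition of $[n]$ that Section 3 associates with $p$. Then (4.2) and Lemma 1(b) give the error of the approximation [1, eq. (5.7)] exactly:

$$H_{\mathcal G}(b)-H(p)=\int_0^\infty\bigl(\chi(\mathcal G_t)-|P_t|\bigr)\,dt.$$

Borrowing a word from [4], we say that $\mathcal G'$ is *compressed* in $\mathcal G$ if $\chi(\mathcal G'')\le\chi(\mathcal G')$ whenever $\mathcal G'\preceq\mathcal G''\preceq\mathcal G$. In this case (4.2) says that restriction never decreases the entropy. The next lemma goes in the other direction. Its proof uses the folding operation of Stallings [12].

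**Lemma 2.** *If $\mathcal G'$ is compressed in $\mathcal G$, every set of beliefs on $\mathcal G'$ is the restriction of a set of beliefs on $\mathcal G$ with the same BK entropy.*

Proof: We use induction on the number of edges of $\mathcal G'$. Let $b'$ be given. If all the maps $\iota:S_e\to S_v$ are injective, let each $b_c$ be the product of the beliefs of its blocks. These products are consistent, and have the required entropy.

Otherwise there is an edge $e=\{u,v\}$ of $\mathcal G$ with two blocks $f_1,f_2$ lying in the same block $u'$ at $u$. Let $v_1,v_2$ be the blocks that contain them at $v$. If $v_1=v_2$, merging $f_1$ with $f_2$ would raise $\chi$. So $v_1\ne v_2$. Merge $f_1,f_2$ into a block $f$, and $v_1,v_2$ into a block $v''$. The resulting splitting $\mathcal G''$ has the same $\chi$ as $\mathcal G'$, and so it too is compressed in $\mathcal G$.

Let $b''_f$ be the marginal of $b'_{u'}$, put

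$$b''_{v''}(\boldsymbol x_{v''})=b''_f(\boldsymbol x_f)\,b'_{v_1}(\boldsymbol x_{v_1}\mid\boldsymbol x_{f_1})\,b'_{v_2}(\boldsymbol x_{v_2}\mid\boldsymbol x_{f_2}),$$

and keep the other beliefs. The distribution $b''_{v''}$ has marginals $b''_f$, $b'_{v_1}$ and $b'_{v_2}$, so $b''$ is consistent and restricts to $b'$. By the chain rule,

$$H(b''_{v''})-H(b''_f)=\sum_{r=1}^2\bigl(H(b'_{v_r})-H(b'_{f_r})\bigr).$$

Thus the BK entropy is unchanged, and the induction hypothesis applies to $\mathcal G''$. ▪

Since restriction preserves $U$, Theorem 1 and Lemma 2 together give

**Theorem 2.** *If $\mathcal G'$ is compressed in $\mathcal G$, and in particular if it is an optimal splitting, then $F_{\mathcal G}=F_{\mathcal G'}$ for all $q$ and all kernels. When this value is finite, the minimizing beliefs on $\mathcal G'$ are exactly the restrictions of the minimizing beliefs on $\mathcal G$.*

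## 5. The Comparison with Belief Propagation.

Let $\mathcal G$ be normalized, and apply Theorem 1 with $\mathcal G'=\mathcal G_0$. The edge labels of $\mathcal G_0$ are singletons. So the integrand in (4.2) is nonpositive for $t\ge\ln q$, and by (2.2) and (2.3) it never exceeds $\kappa$. Hence for all beliefs $b$,

$$H_{\mathcal G}(b)\le H_{\mathcal G_0}(b')+\kappa\ln q.\tag{5.1}$$

This will give the lower bound. To find the kernels that are responsible for $\kappa$, we translate (5.1) into linear algebra, using the notion of excess from Friedman [5].

Let $S_c$ be the set of blocks of $\mathcal G_0$ at $c$. Each map $\iota:S_e\to S_v$ extends linearly to a map $GF(2)^{S_e}\to GF(2)^{S_v}$, which preserves the parity of the weight. A *system* $K$ is a choice of subspaces $K_c\subseteq GF(2)^{S_c}$, consisting of vectors of even weight, such that $\iota K_e\subseteq K_v$ whenever $v$ is an end of $e$. Its *excess* is

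$$\operatorname{ex}(K)=\sum_e\dim K_e-\sum_v\dim K_v .$$

**Lemma 3.** *The largest excess of a system is $\kappa$.*

Proof: A splitting $\mathcal G'$ groups the elements of each $S_c$. Let $K_c$ consist of the vectors that have even weight on every group. This is a system of excess $\chi(\mathcal G')-\chi(\mathcal G_0)$, so the largest excess is at least $\kappa$.

Among the systems of largest excess, choose $K$ with the greatest total dimension. Then $K_e=\iota^{-1}K_v$ at both ends of every edge. For otherwise we could adjoin a vector of $\iota^{-1}K_v$ to $K_e$, and adjoin its image to the space at the other end of $e$, without lowering the excess.

We now define binary beliefs. At the cell $c$, draw $Y$ uniformly from the dual space $K_c^\perp$, and give every variable in the block $a$ the value $Y_a$. These beliefs are consistent, because the transpose of $\iota$ maps $K_v^\perp$ onto $(\iota^{-1}K_v)^\perp=K_e^\perp$. The space $K_c^\perp$ contains the all-ones vector, so each block has entropy $\ln2$. The whole cell has entropy $(|S_c|-\dim K_c)\ln2$. Thus (5.1) reads $\operatorname{ex}(K)\ln2\le\kappa\ln2$. ▪

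We can now prove our main result.

**Theorem 3.** *Let $\mathcal G$ be any junction graph carrying $\mathcal R$, and let $\kappa=\kappa(\mathcal G)$.*

(a) *For all $q$ and all kernels, $F_{\mathcal G}\ge F_{\mathcal B}-\kappa\ln q$.*

(b) *There is a set $J\subseteq[M]$ with $|J|\le\kappa$ such that, for all $q$, we have $F_{\mathcal G}=F_{\mathcal B}$ whenever $\alpha_j\equiv1$ for $j\in J$.*

(c) *If every $E_j$ is finite and $\max E_j-\min E_j\le\Delta$, then $F_{\mathcal G}\le F_{\mathcal B}+\kappa\Delta$.*

Proof: We may assume that $\mathcal G$ is normalized. Part (a) follows from (5.1) and (2.3).

For (b), observe that cellwise sums and intersections of systems are systems, and that

$$\operatorname{ex}(K+K')+\operatorname{ex}(K\cap K')=\operatorname{ex}(K)+\operatorname{ex}(K').$$

So the systems of excess $\kappa$ are closed under intersection, and there is a smallest one, $K^*$.

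Deleting the $j$th kernel, together with its leaf and the edge $e_j$, gives a normalized junction graph for the remaining kernels. Its systems are the systems of $\mathcal G$ with $K_{e_j}=0$, since the space at an added leaf is always zero. If all the kernels are deleted, then $\kappa$ becomes zero. Indeed, every splitting is a union of $n$ trees and so has $\chi\le n$, while the factor graph consists of $n$ isolated vertices.

By Lemma 3, then, if $\kappa>0$ we must have $K^*_{e_j}\ne0$ for some $j$. No system of excess $\kappa$ vanishes on this $e_j$, so deleting the $j$th kernel strictly lowers $\kappa$. After at most $\kappa$ such deletions it is zero. Let $J$ be the set of deleted indices. In the reduced graph the finest splitting is optimal, so the two minima for the reduced problem agree, by Theorem 2 and (2.3).

Restoring the deleted kernels with $E_j\equiv0$ changes neither minimum. In $\mathcal G$, the entropies of the leaf and its edge cancel. In $\mathcal B$, the vertex $v(j)$ and its edges add the total correlation of $b_{v(j)}$ to the free energy, and this has minimum zero, attained by the product belief. This proves (b).

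For (c), add constants to the energies so that $0\le E_j\le\Delta$. Setting $E_j\equiv0$ for $j\in J$ lowers $F_{\mathcal G}$ by at most $\kappa\Delta$ and does not raise $F_{\mathcal B}$. By (b), it makes them equal. ▪

Both bounds can reflect a real gain in accuracy. Let $\mathcal R$ be the edges of $\kappa$ disjoint triangles, and let $\mathcal G$ have one vertex for each triangle, so that $F_{\mathcal G}=F$. If each kernel is the indicator of $x_i=x_{i'}$, then $F_{\mathcal B}=0$ and $F=-\kappa\ln q$. If instead $q=2$ and each edge has energy $\Delta$ when its ends agree and $0$ otherwise, then $F_{\mathcal B}\le0$ and $F\ge\kappa(\Delta-\ln8)$.

## 6. Kernels That Attain the Bound.

In this section $\mathcal B$ is connected and has $g\ge1$ independent cycles. The condition $\kappa<g$ then says that no splitting is a tree. We show that under this condition the bound of Theorem 3(a) is attained, and attained in the wrong direction. The construction uses finite graph covers, whose relation to the Bethe entropy is due to Vontobel [14].

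**Theorem 4.** *Suppose that $\mathcal B$ is connected and $\kappa=\kappa(\mathcal G)<g$. There is a constant $C$, depending only on $\mathcal G$ and $\mathcal R$, such that for every sufficiently large $q$ there are nonnegative kernels with $Z>0$,*

$$F_{\mathcal B}=F,\qquad\text{and}\qquad F_{\mathcal G}\le F-\kappa\ln q+C.$$

Proof: Normalize $\mathcal G$, and let $\mathcal G^*$ be an optimal splitting. Inclusion of blocks gives a map of connected graphs $\mathcal G_0\to\mathcal G^*$. Let $\Pi$ be the fundamental group of $\mathcal G^*$, which is free of finite rank.

The image of the fundamental group of $\mathcal G_0$ contains an element $\gamma\ne1$. For otherwise the map would lift to the universal covering tree of $\mathcal G^*$. Uniting the cells of $\mathcal G_0$ that have the same image under the lift would then give a splitting of $\mathcal G^*$ isomorphic to a subtree, contrary to $\kappa<g$.

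We next construct a cover in which all orbits of $\gamma$ are long. By M. Hall's theorem [6, 12], a finitely generated subgroup of a free group is a free factor of a subgroup of finite index. Hence there are a subgroup of finite index containing $\gamma$, and a homomorphism from it to $\mathbb Z$ sending $\gamma$ to $1$. Inside this subgroup choose a normal subgroup $N$ of $\Pi$, of finite index $\ell$.

The element $\gamma^\ell$ lies in $N$, and is nonzero in the abelianization of $N$, which is a free abelian group. Its conjugates under $\Pi$ give at most $\ell$ vectors there, all nonzero. Choose a homomorphism $\lambda:N\to\mathbb Z$ that vanishes on none of them. For every large prime $p$, the same is true of $\lambda$ modulo $p$. Let $N_p$ be the kernel of $\lambda$ modulo $p$, and let $\Pi$ act on its $s=\ell p$ cosets. The element $\gamma^{\ell r}$ fixes the coset $\sigma N_p$ only if $p$ divides $r\lambda(\sigma^{-1}\gamma^\ell\sigma)$, that is, only if $p$ divides $r$. So every orbit of $\gamma$ has at least $p$ points.

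This action defines an $s$-sheeted cover of $\mathcal G^*$. Let $\widetilde{\mathcal G}_0$ be its pullback to $\mathcal G_0$. By the choice of $\gamma$,

$$\text{every component of }\widetilde{\mathcal G}_0\text{ has at least }p\text{ sheets.}\tag{6.1}$$

For large $q$, Bertrand's postulate allows us to choose $p$ with $q/4\le s\le q-1$.

Now we define the kernels. The cover is trivial over each tree $T_i$ of $\mathcal G^*$, so we can number the sheets over $T_i$ from $1$ to $s$. A point $y$ in the fibre over a cell $c$ gives a vector $\boldsymbol x^y\in A^{L(c)}$, whose $i$th coordinate is the number of the sheet over $T_i$ that contains $y$. Any one coordinate determines $y$. The vector of an edge of the cover is the restriction of the vector of either of its ends. Put

$$\alpha_j(\boldsymbol x^y)=1\quad\text{for }y\text{ over }v(j),\qquad\alpha_j(0,\dots,0)=p^{-(g-1)/M},$$

and let $\alpha_j$ vanish elsewhere.

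Since $\mathcal B$ is connected, a configuration of positive weight is either identically zero or nowhere zero. In the second case it would select a one-sheeted component of $\widetilde{\mathcal G}_0$, which (6.1) excludes. Therefore

$$F=(g-1)\ln p .$$

Consider any beliefs of finite energy on $\mathcal G_0$. At each cell they place mass on the zero vector and on the points of the fibre. Consistency forces the mass of the zero vector to have a common value $1-\mu$, and forces the other masses to be constant on each component of $\widetilde{\mathcal G}_0$. All cells therefore have the same entropy $h$. By (6.1), each point of a fibre has mass at most $1/p$, so $h\ge\mu\ln p$. As $\chi(\mathcal G_0)=1-g$, the free energy of these beliefs is

$$(1-\mu)(g-1)\ln p+(g-1)h\;\ge\;(g-1)\ln p ,$$

with equality when $\mu=0$. Thus $F_{\mathcal B}=F$.

On $\mathcal G^*$, let each belief be uniform on the $s$ vectors $\boldsymbol x^y$. These beliefs are consistent, and have energy zero and BK entropy $(1-g+\kappa)\ln s$. By Theorem 2,

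$$F_{\mathcal G}=F_{\mathcal G^*}\le(g-1-\kappa)\ln s\le F-\kappa\ln q+(g-1)\ln\ell+\kappa\ln4 .\qquad▪$$

The zeros in these kernels matter only for the exact equality $F_{\mathcal B}=F$. If they are replaced by $\varepsilon>0$, then by compactness all three free energies converge to the values above as $\varepsilon\to0$.

**Corollary.** *Let $\mathcal B$ be connected, with $g\ge1$ independent cycles.*

(a) *If $\kappa(\mathcal G)=0$, then $F_{\mathcal G}=F_{\mathcal B}$ for all kernels. If $\kappa(\mathcal G)=g$, then $F_{\mathcal G}=F$ for all kernels. In every other case there are an alphabet and kernels for which $F_{\mathcal G}<F=F_{\mathcal B}$.*

(b) *A splitting $\mathcal G'$ of $\mathcal G$ satisfies $F_{\mathcal G'}=F_{\mathcal G}$ for all $q$ and all kernels if and only if $\kappa(\mathcal G')=\kappa(\mathcal G)$.*

Proof: Part (a) follows from Theorems 2 and 4. In (b) we always have $\kappa(\mathcal G')\le\kappa(\mathcal G)$. If equality holds, the two graphs have a common optimal splitting, and Theorem 2 applies.

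If $\kappa(\mathcal G')<\kappa(\mathcal G)<g$, apply Theorem 4 to $\mathcal G$ and Theorem 3(a) to $\mathcal G'$, with $q$ large. If $\kappa(\mathcal G')<\kappa(\mathcal G)=g$, then $\mathcal G$ is always exact, and we must show that $\mathcal G'$ is not. When $\kappa(\mathcal G')>0$ this follows from (a). When $\kappa(\mathcal G')=0$, let each kernel be the indicator that its arguments are all equal. Then $F_{\mathcal G'}=F_{\mathcal B}=0$, while $F=-\ln q$. ▪

So if a junction graph is at least as accurate as $\mathcal B$ for all alphabets and kernels, and is sometimes more accurate, it has a splitting that is a junction tree. Its width is then already sufficient for exact inference.

## 7. Random Regular Graphs.

We finish by bounding $\kappa$ in terms of the width. Fix $d\ge3$, and let $\mathcal R$ be the edge set of a $d$-regular graph $\Lambda$ on $[n]$. Then $M=dn/2$ and $\chi(\mathcal B)=n-M$. The constants in this section depend only on $d$.

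**Theorem 5.** (a) *Let $\Lambda$ be uniformly random. With probability tending to one, for every $w$, every junction graph $\mathcal G$ of width at most $w$ carrying $\mathcal R$ has $\kappa(\mathcal G)\le Cnw/\ln n$. Consequently, for all kernels as in Theorem 3(c),*

$$|F_{\mathcal G}-F_{\mathcal B}|\le\frac{Cnw}{\ln n}\,\max(\ln q,\Delta).$$

(b) *For large $n$, every connected $\Lambda$ has a junction graph of width at most $C\ln n$ with $\kappa\ge3n/8$.*

In (a) the junction graph may have any number of vertices, and both it and the kernels may depend on $\Lambda$.

Proof: For (a) we use two standard facts [2]. There are at least $n^Me^{-O(n)}$ graphs $\Lambda$, and the proportion that are connected tends to one. We count the connected ones that have a junction graph of width at most $w$ with $\kappa=k$. An optimal splitting of such a junction graph is connected, has width at most $w$, and has $r=M-n+1-k$ independent cycles.

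In this splitting, attach a new leaf named $i$ to some vertex of each $T_i$. For every edge $ij$ of $\Lambda$ the trees $T_i$ and $T_j$ meet, so there is a simple path from leaf $i$ to leaf $j$ through $T_i\cup T_j$. Each vertex lies on at most $dw$ of these paths.

Now replace each vertex of degree more than three by a tree of vertices of degree three, repeatedly delete unnamed leaves, and suppress vertices of degree two. These operations preserve $r$, the paths, and the bound $dw$. The result is a connected multigraph $Q$ with $n$ named leaves and $\tau=n+2r-2\le dn$ vertices of degree three.

Cut the $r$ edges of $Q$ that lie outside some spanning tree at their midpoints. This produces a tree with $O(n)$ vertices, and there are $e^{O(n)}$ such trees up to isomorphism. We recover $Q$ by choosing which leaves are cut ends, naming the other $n$ leaves, and pairing the $2r\le dn$ cut ends. So there are at most $e^{O(n)}n^{n+r}$ possibilities for $Q$.

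Given $Q$, a path is determined by its first leaf and one binary choice at each vertex of degree three. It ends when it reaches a leaf. List the $d$ paths from leaf $1$, then those from leaf $2$, and so on. The choices form a binary string of length at most $2dw\tau$, and this string determines $\Lambda$.

The number of graphs being counted is thus at most $e^{O(wn)}n^{M+1-k}$. Their probability is at most $e^{C_1wn}n^{-k}$ for some constant $C_1$. If $k>(C_1+1)wn/\ln n$, this is at most $e^{-wn}$. The sum over all such $k\le M$ and all $w\ge2$ tends to zero. Theorem 3 gives the second assertion of (a).

For (b) we use random routing, in the manner of Valiant [13]. Choose $m$ with $n/16<2^m\le n/8$, and give the variables independent uniform addresses $z_i\in\{0,1\}^m$. Consider the undirected de Bruijn graph on $\{0,1\}^m$, with its loops removed. It is connected and has at most $2^{m+1}$ edges. For each edge $ij$ of $\Lambda$ with $i<j$, the $m+1$ windows of length $m$ in the word $z_iz_j$ trace a walk from $z_i$ to $z_j$.

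Let $T_i$ be a spanning tree of the union of $z_i$ and the walks of the edges $ij$ with $j>i$. Label each cell by the set of $i$ whose tree contains it, discard the unlabelled cells, and assign the kernel $ij$ to $z_j$. This is a connected junction graph with at most $2^m+1$ independent cycles. Hence $\kappa\ge M-n-2^m\ge3n/8$.

It remains to bound the width. By Vizing's theorem, the edges of $\Lambda$ fall into $d+1$ matchings, and the walks of one matching are independent. Every window is uniformly distributed, so the expected number of these walks through a given vertex is at most $(n/2)(m+1)2^{-m}<8(m+1)$. By the Chernoff bound, this number reaches $48(m+1)$ with probability at most $2^{-48(m+1)}$. A union bound gives addresses for which every vertex lies on at most $48(d+1)(m+1)$ walks. Each variable in the label of a vertex is one of the two variables of a walk through that vertex, so the width is $O(\ln n)$. ▪

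Part (b) shows that the logarithm in the bound on $\kappa$ cannot be replaced by a function that grows faster. It does not show that labels of logarithmic size improve the estimate. By Theorem 4, cycles saved can also make it worse.
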